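# How Much Attention Can Diffusion Deliver? A Tight Law for Multi-hop Retrieval on Sparse Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention diffusion connects all token pairs by applying one sparse attention matrix repeatedly. We ask how much weight it can deliver when every token has a different target. For $n$ tokens and degree $\log n\le d\le n^{o(1)}$, put $\kappa=\log n/\log d$. With a fixed teleport probability, the largest weight that can be guaranteed for every permutation of targets is $\kappa^{-(1+o(1))\kappa}$. This optimum is over all sparse patterns, all real attention weights and any number of diffusion steps. At degree $(\log n)^c$ it equals $n^{-1/c+o(1)}$, whereas changing the matrix between hops gives weight one. We also determine the exponent for $H\le\kappa^{1-\Omega(1)}$ heads, and show that PageRank diffusion with freely chosen teleport probabilities needs $\Theta(\kappa)$ heads to reach constant weight. The main tool is a compact encoding of random walks from all starting points of an arbitrary Markov chain.

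## 1 Introduction

Sparse Transformers lower the cost of attention by fixing a graph of permitted query–key pairs. Diffuser (Feng et al. 2023) computes an attention matrix $A$ on such a graph and then uses the personalized PageRank matrix $\alpha\sum_k(1-\alpha)^kA^k$. Its authors argue, through expansion, that the result approximates full attention. Two features of full attention lie outside that argument.

**Selective retrieval.** Expansion explains how to approximate uniform averaging. Full attention can also concentrate each token $i$ on its own target $\pi(i)$, for an input-dependent permutation $\pi$.

**Shared relays.** Switching networks realize every permutation by choosing a new matching at each hop. Diffusion reuses one matrix. A token that relays several requests cannot tell them apart and must divide its attention among them.

**Proposed work.** We determine the cost of this reuse. A typical route needs about $\kappa$ hops. With one route per request, a token therefore serves about $\kappa$ routes, which suggests a weight of $\kappa^{-\kappa}$. Diffusion, however, sums over arbitrarily many routes that may merge, cycle and retry. It also has about $nd\ge n\log n$ real parameters, so counting parameters gives no obstruction. We prove that the suggested exponent is nevertheless correct, including its leading constant.

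## 2 Related Work

**Sparse attention.** Yun et al. (2020) and Zaheer et al. (2020) prove universality of deep sparse Transformers. The latter also give a conditional depth lower bound for a search problem. Jin and Sui (2026) show that randomized windows cover the sequence in $O(\kappa)$ layers. Our bound is unconditional, holds after full coverage, and allows the attention weights to depend arbitrarily on the targets.

**Diffusion and routing.** PageRank propagation appears in Klicpera et al. (2019) and Wang et al. (2021). Fagnou et al. (2024) use a dense attention resolvent for entity tracking. The closest routing results concern rearrangeable networks (Beneš 1965; Pippenger and Yao 1982), whose stages are set independently. Our pattern adapts the classical recursive use of concentrators (Pinsker 1973). We know of no earlier bound on permutation retrieval by a reused sparse stochastic matrix.

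**Techniques.** We use the incompressibility of random permutations, as in Gennaro and Trevisan (2000), together with Wilson's algorithm (1996). The forest interpretation of resolvents goes back to Chebotarev and Shamis (1997). Storing walk samples at vertices, with special treatment of frequent returns, appears in streaming algorithms (Chen et al. 2021). Our code combines multilevel splitting (Kahn and Harris 1951) with transmitting the index of a shared sample (Harsha et al. 2010).

## 3 Multi-hop Retrieval with Diffusion

### 3.1 Preliminaries

Logarithms are binary. Throughout, $d\ge\log n$ and $\kappa=\log n/\log d$, and asymptotics are as $\kappa\to\infty$. In particular,
$$\kappa=o(d),\qquad de^{\kappa}=n^{o(1)},\qquad \kappa^\kappa\le n.$$

**Sparse attention.** A pattern $G$ gives each token $i\in[n]$ a nonempty set $Ne(i)$ of out-neighbors. Call $i$ *global* if $|Ne(i)|>d$. The pattern is *$d$-sparse* if it has at most $d$ global tokens. This includes Diffuser's combination of local, global and random attention. An *attention matrix* is any row-stochastic matrix supported on $G$. These matrices form the closure of the masked softmax matrices.

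**Retrieval weight.** For heads with diffusion matrices $\mathcal A^1,\dots,\mathcal A^H$ and a permutation $\pi$, define
$$w_i=\max_{h\le H}\mathcal A^h_{i,\pi(i)}.$$
The pattern is fixed first. Everything else may depend on $\pi$.

### 3.2 Attention Diffusion

We consider two families. A *diffusion of scale $T\ge1$* is a matrix $\mathcal A=\sum_{k\ge0}\theta_kA^k$, where $\theta$ is a probability distribution satisfying
$$\sum_{l\ge k}\theta_l\le e^{\kappa-k/T}\quad\text{for all }k.$$
Any distribution supported on at most $\kappa T$ hops qualifies. Diffuser's $K$-step iteration has $\theta_k=\alpha(1-\alpha)^k$ for $k<K$ and $\theta_K=(1-\alpha)^K$. It has scale $1/\alpha$ for every $K\le\infty$.

A *resolvent diffusion* is
$$\mathcal A=(I-P)^{-1}\operatorname{diag}(\alpha_i),\qquad P=\operatorname{diag}(1-\alpha_i)A,$$
where $\alpha_i\in[0,1]$ and $P$ has spectral radius below one. Its teleport probabilities may vary by token and be arbitrarily small.

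### 3.3 Sparse Pattern Design

The optimal pattern uses the following standard lemma, proved in Appendix B.

**Lemma 1.** *Let $|Y|=2q$ and $|X|\le\rho|Y|$, where $\rho\ge1$. There is a bipartite graph from $X$ to $Y$, of out-degree at most $\lceil\log\rho\rceil+6$, in which every subset of $X$ of size at most $q$ has a matching into $Y$.*

Call such a graph a *concentrator*. Set
$$r=\Big\lfloor\frac d{4\log d}\Big\rfloor,\qquad \ell=\lceil\log_r n\rceil=(1+o(1))\kappa,\qquad N=\Big\lfloor\frac n{7(\ell+1)}\Big\rfloor.$$
Build a tree of intervals with root $[N]$ and levels $0,\dots,\ell$, splitting each interval $I$ into $\min(r,|I|)$ nearly equal children. The leaves are singletons, and each child $J$ of $I$ satisfies $|I|\le2r|J|$.

**Relay attention.** Divide the tokens into three nearly equal parts, and build one network in each part. Give each tree node $I$ its own set $U(I)$ of $2|I|$ tokens, using $2N(\ell+1)\le2n/7$ tokens in all. Join $U(I)$ to $U(J)$ by a concentrator for each child $J$.

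**Entry attention.** Join $[n]$ by a concentrator to the root set of each network.

**Exit attention.** Cut each part into $O(\ell)$ groups of at most $N$ tokens. In each network, join both tokens of leaf $\{s\}$ to the $s$-th token of every group that has one. Finally, add all self-loops.

Every out-degree is at most $r(\log r+8)+O(\ell)\le d$ for large $\kappa$.

## 4 Theoretical Retrieval Power of Diffusion

We first determine the optimal weight with few heads, and then the number of heads needed for constant weight.

### 4.1 Diffusion as a Permutation Router

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $H\le\kappa^{1-\epsilon}$, and let $G$ be $d$-sparse. Call a diffusion admissible if*

*(a) it has scale at most $d^\delta$, or*

*(b) it is a resolvent diffusion and $\kappa^\kappa\le d^\delta$.*

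*For all but a fraction $n^{-\epsilon^2n/6}$ of permutations, every choice of $H$ admissible heads has at most $\epsilon n$ tokens with*
$$w_i\ge(H/\kappa)^{(1-\epsilon)\kappa}.$$

The proof, in Appendix A, turns larger weights into a description of $\pi$ shorter than $\log n!$ bits. The condition in (b) holds for large $n$ whenever $\log d\ge(\log n)^{0.51}$. The pattern of Section 3.3 matches the bound.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds on that pattern, for large $\kappa$ and $k=\ell+2$. For every $\pi$, $H$ and $\theta$, there are $H$ attention matrices whose diffusions with coefficients $\theta$ satisfy*
$$w_i\ge\theta_k\lceil c_0\kappa/H\rceil^{-k}\quad\text{for all }i.$$
*If $H\ge c_0\kappa$, one can achieve $w_i\ge\sum_{l\ge k}\theta_l$ for all $i$.*

**Corollary 4.** *Fix $\alpha\in(0,1)$. Let*
$$W=\max_G\,\min_\pi\,\sup_{\text{heads}}\,\min_i w_i,$$
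*over $d$-sparse patterns and $H$ Diffuser heads with any number of steps. If $H\le\kappa^{1-\Omega(1)}$, then*
$$W=(H/\kappa)^{(1+o(1))\kappa}.$$
*In particular, for fixed $H$ and $d\sim(\log n)^c$ with $c\ge1$, we have $W=n^{-1/c+o(1)}$.*

Indeed, Theorem 2(a) gives the upper bound. Theorem 3 gives the lower bound, since $\alpha(1-\alpha)^k=e^{-O(\kappa)}$.

For comparison, take the hypercube with self-loops, of degree $\log n+1$. Every permutation matrix is a product of $2\log n-1$ attention matrices on this pattern (Beneš 1965). At the same degree, a Diffuser head can guarantee only $n^{-1+o(1)}$ on any pattern, which is the exponent of uniform averaging.

Other coefficients cannot avoid a polynomial loss at quasi-linear cost. If $H$ is fixed and both the degree and the number of hops are polylogarithmic, Theorem 2(a) applies with a larger polylogarithmic $d$ and gives weight $n^{-\Omega(1)}$.

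### 4.2 Diffusion with Many Heads

The next bound places no restriction on teleport probabilities at any of our degrees.

**Theorem 5.** *Fix a $d$-sparse pattern and $H$. For all but a fraction $2^{-n}$ of permutations, every choice of $H$ resolvent heads satisfies*
$$\frac1n\sum_iw_i\le(1+o(1))\frac H\kappa.$$

Conversely, Theorem 3 with $\alpha=o(1/\kappa)$ gives every token weight $1-o(1)$ using $O(\kappa)$ heads. Thus $\Theta(\kappa)$ resolvent heads are necessary and sufficient for constant weight.

Theorems 2(b) and 5 also cover discarding unwanted mass at an attention sink and renormalizing. Given gates $c_j\ge0$ with $u=\mathcal Ac>0$, the matrix $(\mathcal A_{ij}c_j/u_i)$ is again a resolvent diffusion, with transitions $P_{xy}u_y/u_x$.

## 5 Conclusion

Reusing one sparse attention matrix limits simultaneous retrieval to weight $\kappa^{-(1+o(1))\kappa}$, and order $\kappa$ heads remove the loss. These asymptotic results concern the weights of one layer. They do not conflict with deep universality, or with Diffuser's experiments, where $\kappa<2$. The sharp exponent remains open when both conditions of Theorem 2 fail, for example at polylogarithmic degree with polynomially small teleport probability.

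## Appendix A: Proof of Theorem 2

A *killed chain* on $V\subseteq[n]$ is a substochastic matrix $P$ of spectral radius below one. Its walk ends at a cemetery $\partial$. Write $p(x,y)$ for the probability that the walk from $x$ visits $y$, counting time zero, and set $p(x,y)=0$ if either state is outside $V$. Let $R$ be the number of distinct states of $V$ visited.

An *$M$-chain*, for $M\ge1$, is a killed chain supported on $G$, containing no global token, with $\mathbb E_xR=\sum_yp(x,y)\le M$ for every $x$. Ordering $k$ states by first visit and using the strong Markov property gives $\mathbb ER^k\le k!M^k$. Hence $\mathbb Ee^{R/(2M)}\le2$, and any $m$ walks satisfy
$$\mathbb E\max_{a\le m}R_a\le2M\ln(2m).\tag{1}$$

Wilson's algorithm processes the states in any order. From each it runs the walk until it meets $\partial$ or an earlier path, and adds the loop-erased walk. Removing $\partial$ leaves a rooted forest. We use two facts from Wilson (1996), neither of which requires reversibility.

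- **(W1)** The law of the forest does not depend on the order.
- **(W2)** If steps are read from independent stacks at the states, then almost surely the number of entries read from each stack does not depend on the order. This is the cycle-popping theorem.

### Step 1: Reducing diffusion to a chain of small range

**Lemma 6.** *For a diffusion $\mathcal A$ on $G$, there are an $M$-chain and numbers $\eta_j\ge0$ such that $\mathcal A_{ij}\le e^\kappa p(i,j)+\eta_j$ for all $i,j$, with the following bounds.*

*(a) For scale $T$: $M=T+1$ and $\sum_j\eta_j\le e^\kappa d(T+1)$.*

*(b) For a resolvent and any $\beta\ge1$: $M=\beta^2$ and $\sum_j\eta_j\le2n/\beta+d$.*

**Proof.** Let $D_0$ be the set of global tokens.

(a) The chain $e^{-1/T}A$ has expected lifetime at most $T+1$. Denote its hitting probabilities by $p_0$. If $\tau_j$ is the hitting time of $j$ under $A$, then
$$\mathcal A_{ij}\le\mathbb E_i\sum_{l\ge\tau_j}\theta_l\le e^\kappa\,\mathbb E_ie^{-\tau_j/T}=e^\kappa p_0(i,j).$$
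Delete $D_0$ from this chain and put $\eta_j=e^\kappa\sum_{x\in D_0}p_0(x,j)$.

(b) Now let $p_0$ refer to the chain defining the resolvent. The entry $\mathcal A_{ij}$ is the probability that $j$ is the last state of the walk from $i$. Thus $\mathcal A_{uj}\ge p_0(u,x)\mathcal A_{xj}$. Define
$$D_1=\Big\{x:\sum_up_0(u,x)>\beta\Big\},\qquad D_2=\Big\{u:\sum_{x\notin D_1}p_0(u,x)>\beta^2\Big\}.$$
Double counting gives $|D_2|\le n/\beta$. Deleting $D=D_0\cup D_1\cup D_2$ leaves a $\beta^2$-chain. Put $\eta_j=\max_{x\in D}\mathcal A_{xj}$, or zero if $D$ is empty. Stopping at the first visit to $D$ gives $\mathcal A_{ij}\le p(i,j)+\eta_j$.

For $x\in D_1$ we have $\mathcal A_{xj}\le\beta^{-1}\sum_u\mathcal A_{uj}$. Since $\mathcal A$ is stochastic, $\sum_j\eta_j\le n/\beta+|D_2|+|D_0|$. ∎

### Step 2: Storing a walk from every state

A walk may revisit a state many times, so storing all its steps is too expensive. We hide most revisits inside the blocks of a random partition.

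**Lemma 7.** *Every $M$-chain admits a random partition $\mathcal B$ of $V$ and a random table $(\xi_x)_{x\in V}$, with entries independent given $\mathcal B$, that determine a path $X^v$ from each $v\in V$. They have the following properties.*

1. *Given $\mathcal B$, each $X^v$ has the law of the walk from $v$. For every $S\subseteq V$, this path up to and including its first position outside $S$ depends only on $\mathcal B$ and $(\xi_x)_{x\in S}$.*
2. *The block $B(y)$ containing $y$ satisfies $\mathbb E|B(y)|\le M^3$.*
3. *A string of expected length $O(n\log(dM))$ determines, given $G$, the partition and, for every $v$, the blocks visited by $X^v$ in order of first visit.*

**Proof.** *The partition.* Call $z$ a *hub* if $\sum_up(u,z)>M^2$. There are at most $n/M$ hubs. Let $V'$ be the other states. Primes refer to the chain restricted to $V'$, and $\Gamma=(I-P')^{-1}$. The blocks are the trees of a Wilson forest for $P'$, together with a singleton for each hub.

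Run the algorithm first from $y$ and then from $u$. For $u$ to lie in $B(y)$, its walk must meet the loop-erased path $\gamma$ of $y$. Given $\gamma$, these probabilities sum over $u$ to at most
$$\sum_{z\in\gamma}\sum_up(u,z)\le M^2|\gamma|.$$
By (W1), this proves property 2.

Next use the order $x,y,u$. If $x\notin B(y)$, the walk from $y$ dies without meeting the path of $x$. In that case $u\in B(y)$ again requires meeting $\gamma$. Therefore
$$\Pr(x\notin B(y))\le{\Pr}'_y(\text{avoid }x),\qquad \mathbb E\big[|B(y)|;\,x\notin B(y)\big]\le M^2\,\mathbb E'_y[R;\,\text{avoid }x].$$
Decomposing the walk from $x$ at its last visit to $x$ gives
$$\Gamma_{xx}\sum_yP'_{xy}{\Pr}'_y(\text{avoid }x)\le1,\qquad \Gamma_{xx}\sum_yP'_{xy}\mathbb E'_y[R;\,\text{avoid }x]\le M.$$
For $y\in V'$ define
$$g_y=1+\sum_{x\in V'\setminus B(y)}\Gamma_{yx}P'_{xy}.$$
Since $\Gamma_{yx}\le\Gamma_{xx}$, the preceding bounds imply
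$$\mathbb E\sum_yg_y\le2n,\qquad \mathbb E\sum_yg_y|B(y)|\le2nM^3.\tag{2}$$

*The table.* Use fresh randomness. For $y\in V'$, let $\xi_y$ be an infinite stack of independent segments. Each is a $P$-walk from $y$ up to its first position outside $B(y)$, possibly $\partial$. For a hub $z$, let $\xi_z$ be one complete $P$-walk from $z$.

To form $X^v$, start at $v$ with all stacks unread. Repeatedly append the next unread segment at the current endpoint. On reaching a hub, follow its complete walk. The strong Markov property gives the required law. Every segment used before the exit from $S$ starts in $S$, so property 1 holds.

*The string.* The set $V$, the hubs and the forest's parent pointers take $O(n\log d)$ bits.

Given $\mathcal B$, the segment endpoints form a killed chain on $V'$, with hubs treated as $\partial$. Its expected number of visits to $y$, starting from $y$, is $g_y$, because returns are exactly entries to $y$ from other blocks.

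Run Wilson's algorithm for this endpoint chain on the stacks, and let $\nu_y$ be the number of entries read at $y$. We apply (W2) twice. Processing $y$ first shows that $\mathbb E[\nu_y\mid\mathcal B]=g_y$. Processing $v$ first shows that $X^v$ reads at most $\nu_y$ entries at $y$, *simultaneously for all $v$*.

Store $\nu_y$ in unary, followed by the first $\nu_y$ endpoints. Each endpoint is $\partial$ or an out-neighbor of $B(y)$. Up to an additive constant, it takes
$$\log(1+d|B(y)|)\le\log(2dM^3)+|B(y)|/M^3$$
bits. By (2), the expected total is $O(n\log(dM))$.

For each hub, store the states of its walk in order of first visit. Each new state is an out-neighbor of an earlier one, so this takes $O(R\log(dR))$ bits. Since $R\log R\le R\log M+R^2/M$, the expectation is $O(M\log(dM))$. There are at most $n/M$ hubs, which proves property 3. ∎

### Step 3: Giving likely targets short addresses

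Fix $2\le\mu\le\lambda\le d$. Put $L=\lceil\log\lambda\rceil+1$, take an integer $Q\ge L$, and set $m=2^{L-1}Q\le2\lambda Q$. Draw one partition and $2m$ conditionally independent tables. Call their strings from Lemma 7 the *sketch*.

**Lemma 8.** *Suppose $p(i,j)\ge2^{-b}$, and put $s=1+b/\log\mu$. Given $G$, $i$ and the sketch, $j$ can be decoded from a self-delimiting address of expected length at most*
$$\frac{\log(\mu d)}{\log\lambda}\,b+O\big(s\log(MQ)\big)+s\,e^{-Q/(2L)}\lceil\log n\rceil.$$

**Proof.** Let $\phi(x)=p(x,j)$, a function known only to the encoder. The address describes a sequence of stages leading from $i$ to $j$. Divide the tables into two families of size $m$, used alternately.

*One stage.* At a state $v\ne j$, put $t=\phi(v)$ and
$$S=\{x\ne j:\ t/2\le\phi(x)<\mu t,\ \text{ and }\phi(y)<\lambda t\text{ for all }y\in Ne(x)\}.$$
Let $\sigma\ge0$ be the first time the walk from $v$ is outside $S$. The function $\phi$ is harmonic away from $j$, so $\mathbb E\phi(X_\sigma)=t$. The definition of $S$ gives $\phi(X_\sigma)<\lambda t$. Values below $t/2$ contribute at most $t/2$ to the expectation. Hence some $l\in\{0,\dots,L-1\}$, chosen as a function of $v$, satisfies
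$$\Pr\big(2^{l-1}t\le\phi(X_\sigma)<2^lt\big)\ge\frac1{2^{l+1}L}.\tag{3}$$

Among the first $2^lQ$ tables of the current family, choose the first whose walk from $v$ satisfies the event in (3). If there is none, declare failure. Otherwise let $x$ be its exit state. Since $x\notin S$ and $\phi(x)\ge t/2$, one of two moves is available.

- If $x=j$ or $\phi(x)\ge\mu t$, move to $x$.
- Otherwise $x$ has an out-neighbor $y$ with $\phi(y)\ge\lambda t$. Move to $y$.

Every stage except the last multiplies $\phi$ by at least $\mu$. There are thus at most $s$ stages.

*Independence.* By property 1, a stage needs only the entries of its family at states with $t/2\le\phi<\mu t$. Two stages later, the lower end of this window is at least $\mu^2t/2\ge\mu t$. Each stage therefore reveals only entries that were never revealed before.

Given $\mathcal B$ and the earlier stages, its stopped walks are consequently independent walks of the original chain. By (3), the overall failure probability is at most $se^{-Q/(2L)}$. Moreover, the joint conditional law of all the stopped walks does not involve $\mathcal B$, so they are independent of $\mathcal B$.

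*The address.* One bit indicates whether a failure occurs. If so, write $j$ directly. Otherwise write, for each stage:

- the value $l$ and the table index;
- the position of $x$ in the concatenation of the blocks visited by that table's walk from $v$, each block in increasing order;
- flags for the type of move and for termination;
- for the second type of move, the index of $y$ in $Ne(x)$.

The position of $x$ is at most $\sum_z|B(z)|$, summed over the distinct states of the chosen stopped walk. By independence, property 2 and (1), its expectation given that the stage is reached is at most $2M^4\ln(2m)$. A positive integer $a$ has a self-delimiting code of length at most $2\log a+1$. Jensen's inequality therefore bounds the expected cost of the position by $O(\log(MQ))$.

Apart from $O(\log Q)$ further bits, the first type of move costs $l$ bits and the second costs $l+\log d$. Put $q=\log(\mu d)/\log\lambda\ge1$. For the first type,
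$$l\le1+\log(\phi(x)/t)\le1+q\log(\phi(x)/t).$$
For the second, $2^{l-1}<\mu$, so
$$l+\log d\le1+\log(\mu d)\le1+q\log(\phi(y)/t).$$
The logarithmic gains telescope to $\log(1/\phi(i))\le b$. Summing over stages proves the lemma. ∎

### Step 4: Compressing the permutation

Let $w=(H/\kappa)^{(1-\epsilon)\kappa}$ and $\delta\le1$. Suppose admissible heads give $w_i\ge w$ for more than $\epsilon n$ tokens.

Apply Lemma 6 to each head, with $\beta=\kappa^\kappa$ in case (b). For large $\kappa$, all resulting chains are $M$-chains with $M=d^{2\delta}$. Since $w\ge\kappa^{-(1-\epsilon)\kappa}\ge n^{-1+\epsilon}$, their errors satisfy
$$\sum_{h,j}\eta_{h,j}\le n^{o(1)}+2Hn\kappa^{-\kappa}=o(nw).$$
Only $o(n)$ targets can have an error above $w/2$ in any head. As $\pi$ is injective, at least $\epsilon n/2$ tokens have a head $h$ with $p_h(i,\pi(i))\ge e^{-\kappa}w/2$. Call these tokens *good*.

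Choose
$$\lambda=\frac{\kappa}{H\log^4\kappa},\qquad\mu=\lambda^{\epsilon/4},\qquad Q=\lceil\log^3\kappa\rceil.$$
These parameters meet the conditions of Step 3 for large $\kappa$. The $H$ sketches have total expected length
$$O(H\lambda Q\,n\log d)=O(n\log n/\log\kappa)=o(n\log n).$$

For a good token, Lemma 8 applies with
$$b=\log(2e^\kappa/w)=(1-\epsilon+o(1))\kappa\log\lambda,\qquad s=O(\kappa/\epsilon).$$
Here $se^{-Q/(2L)}=o(1)$ and $\log(\mu d)\le(1+\epsilon/4)\log d$. The expected address length is thus at most
$$\big[(1+\epsilon/4)(1-\epsilon)+O(\delta/\epsilon)+o(1)\big]\log n\le(1-\epsilon/2)\log n,$$
provided $\delta$ is a sufficiently small multiple of $\epsilon^2$.

Describe $\pi$ by the sketches, followed by a head index and an address for each good token, and by $\pi(i)$ itself for every other token. Flags, head indices and rounding take $O(n\log(H+1))=o(n\log n)$ bits. The expected total is at most $(1-\epsilon^2/5)n\log n$, so some outcome is this short.

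The decoder depends only on $G$ and the fixed parameters. At most $2n^{(1-\epsilon^2/5)n}$ permutations have such a description. Dividing by $n!\ge(n/e)^n$ proves Theorem 2. ∎

## Appendix B: Sparse Pattern Analysis

**Proof of Lemma 1.** Give each vertex of $X$ exactly $D=\lceil\log\rho\rceil+6$ independent uniform choices in $Y$. If Hall's condition fails for a set of size $s\le q$, all its choices lie in some $s$-subset of $Y$. With $z=s/|Y|\le1/2$, the probability of a failure at size $s$ is at most
$$\binom{|X|}s\binom{|Y|}s z^{Ds}\le(e^2\rho z^{D-2})^s\le(4e^2/64)^s<2^{-s}.$$
These probabilities sum to less than one. ∎

**Proof of Theorem 3.** The identity matrix serves the fixed points of $\pi$. Color the remaining tokens with three colors so that $i$ and $\pi(i)$ always differ. Classify each such $i$ by its color, its part, and the group containing $\pi(i)$. There are $O(\kappa)$ classes.

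Within a class, the sources and targets are disjoint, and one of the three parts contains neither. Use the network in that part. Label each request by the position of its target in the group. These labels are distinct elements of $[N]$.

Match the sources into the root set. At most $|J|$ requests have labels in any interval $J$. Inductively, the concentrators therefore match these requests from the relay set of the parent of $J$ into $U(J)$. Finish along the exit edges. This gives vertex-disjoint paths of length $k=\ell+2$.

Let the class's attention matrix follow these paths and use self-loops at all remaining tokens, including the targets. Then $(A^l)_{i,\pi(i)}=1$ for every source $i$ in the class and every $l\ge k$. In total we have at most $c_0\kappa$ matrices, which proves the second assertion.

For the first, distribute these matrices among the $H$ heads, at most $\lceil c_0\kappa/H\rceil$ per head, and average within each head. Every edge of a designated path retains weight at least $\lceil c_0\kappa/H\rceil^{-1}$. The term $\theta_kA^k$ gives the bound. ∎

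## Appendix C: Proof of Theorem 5

Fix a best head $h(i)$ for each token, and put $\bar w=\frac1n\sum_iw_i$. Draw a Wilson forest for each head's killed chain. By (W1), processing $i$ first, its root in head $h$ has law $\mathcal A^h_{i,\cdot}$. Hence, in some outcome, at least $\bar wn$ tokens have root $\pi(i)$ in head $h(i)$.

Each forest can be written using
$$n\lceil\log(d+1)\rceil+d\lceil\log(n+1)\rceil=(1+o(1))n\log d$$
bits. For each token, use $\lceil\log(H+1)\rceil\le H$ bits to name a head with the correct root, or to indicate that there is none. In the latter case, write $\pi(i)$ directly. This describes $\pi$ in at most
$$(1+o(1))Hn\log d+(1-\bar w)n\log n$$
bits.

Under this fixed decoder, all but a fraction $2^{-n}$ of permutations need at least $n\log n-O(n)$ bits. Rearranging gives $\bar w\le(1+o(1))H/\kappa$. ∎
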